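# The upgrading maximal covering location problem with uniform weights is polynomial on paths, and quasi-polynomial but, under ETH, not polynomial on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal covering location problem in which edges can be shortened continuously under a budget. Baldomero-Naranjo, Kalcsics and Rodríguez-Chía solved the case of uniform demand weights on stars. They asked whether this case is polynomial or NP-hard on paths and on trees.

We show that, with uniform weights, the $p$-facility problem on a path can be solved in $O(pn^3)$ time. On trees it is neither polynomial nor NP-hard, provided that the Exponential Time Hypothesis (ETH) holds. It has an exact algorithm with running time $L^{O(\log^3L\,\log\log L)}$, where $L$ is the input length, while ETH excludes time $L^{o(\log L)}$ even for one facility. The tree problem becomes polynomial if, besides the weights, either the upgrading costs or the upgrading bounds are uniform. For arbitrary weights, these algorithms yield approximation schemes that respect both the budget and the radius.

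## 1 Introduction

The maximal covering location problem (MCLP) of Church and ReVelle (1974) asks for $p$ facilities that have as much demand as possible within a given radius. It is NP-hard on general networks, but polynomial on trees (Megiddo et al., 1983) and paths (Hassin and Tamir, 1991). In its upgrading version (Up-MCLP), a budget may also be spent on shortening edges. Baldomero-Naranjo et al. (2022) gave mixed-integer formulations for this model. Continuous edge upgrades have also been studied for other objectives, such as the 1-center (Sepasian, 2018).

The closest work to ours is the complexity study of Baldomero-Naranjo et al. (2024), which establishes the following.

- With uniform weights, the $p$-facility problem on stars takes $O(n\log n)$ time.
- With arbitrary weights, the single facility problem takes $O(n^3)$ time on paths, and pseudo-polynomial time on trees with integer data.
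- With arbitrary weights, the problem is NP-hard on stars for one facility and on paths for $p$ facilities, even if costs and bounds are uniform.

That paper leaves open whether the $p$-facility problem with uniform weights is polynomial or NP-hard on paths and trees. We know of no later work that decides this. We prove the following for uniform weights.

- The problem is polynomial on paths, and on trees that have uniform costs or uniform bounds.
- On all trees it can be solved exactly in quasi-polynomial time, with $p$ part of the input and all numbers written in binary. So it is not NP-hard unless all of NP can be solved in quasi-polynomial time.
- Under ETH it has no polynomial algorithm on trees, even for $p=1$.

Thus, under ETH, neither of the two proposed answers holds on trees. Table 1 lists the results. The algorithms also apply to polynomially bounded integer weights, and they give approximation schemes for arbitrary weights (Corollary 2).

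| Complexity | Graph | Facilities | Further assumption | Result |
|---|---|---|---|---|
| $O(pn^3)$ | Path | $p$ | none | Theorem 1 |
| Polynomial | Tree | $p$ | uniform costs or uniform bounds | Theorem 2 |
| Not $L^{o(\log L)}$ | Tree | 1 | ETH | Theorem 3 |
| $L^{O(\log^3L\,\log\log L)}$ | Tree | $p$ | none | Theorem 5 |

*Table 1: Results for uniform weights.*

The main step is a bound on the number of partial solutions that a dynamic program must keep (Theorem 4). As in the bound of Gusfield (1980) for parametric shortest paths, we lose a controlled factor on each of logarithmically many levels. To control that factor we use the min/max exchange of lattice programming (Topkis, 1978). We also adapt the halving argument with which Alon et al. (2021) disambiguate partial concept classes.

Section 2 states the problem and Section 3 treats paths. Section 4 gives the polynomial cases and the lower bound on trees. Section 5 presents the quasi-polynomial algorithm, and Section 6 concludes.

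## 2 Definitions and Problem Description

The network has node set $V$, with $|V|=n$, and node weights $w_v\ge0$. Each edge $e$ has a length $\ell_e>0$, an upgrading bound $u_e\in[0,\ell_e)$ and a unit cost $c_e>0$. We are given a radius $R$, a budget $B$ and an integer $p\le n$.

A solution of the $p$-Up-MCLP consists of $p$ facility nodes and real reductions $\delta_e\in[0,u_e]$ with $\sum_ec_e\delta_e\le B$. A node is *covered* if it is within distance $R$ of a facility for the lengths $\ell_e-\delta_e$. The covered weight is to be maximised. The decision version asks whether a given threshold can be reached.

All data are rational, and $L$ is their binary encoding length. After scaling, $\ell_e,u_e,c_e$ and $R$ are integers. Except in Corollary 2, the weights are integers with sum $W$. For uniform weights we take $w_v=1$, so that $W=n$. We write $d(\cdot,\cdot)$ for distances before upgrading. Theorems 1 and 2 count arithmetic operations.

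From now on the network is a tree. A *region* is a subtree $S$ with a centre $f\in S$. Root $S$ at $f$. Let $y^-$ be the parent of $y$, and let $e(y)=(y^-,y)$. Put $t_y=d(f,y)-R$. If $x_y$ denotes the total reduction between $f$ and $y$, the least cost of covering $S$ from $f$ is

$$
\operatorname{cost}(S,f)=\min\Big\{\sum_{y\in S\setminus\{f\}}c_{e(y)}(x_y-x_{y^-})\ :\ x_f=0,\ \ 0\le x_y-x_{y^-}\le u_{e(y)},\ \ x_y\ge t_y\Big\}. \tag{1}
$$

An empty minimum is $+\infty$. Integer bounds on variables and on differences of two variables define an integral polyhedron, by total unimodularity. We use this fact repeatedly.

A *plan* is a family of node-disjoint regions. Its cost and its weight are the sums over its regions.

**Lemma 1.** *The optimal value of the $p$-Up-MCLP on a tree is the largest weight of a plan with at most $p$ regions and cost at most $B$.*

**Proof.** Such a plan gives a solution by opening the centres and placing any remaining facilities arbitrarily.

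Conversely, take a solution and assign each covered node to its nearest facility after the upgrade, breaking ties by index. Suppose that $v$ is assigned to $f$ and that $v'$ lies between them. A facility that $v'$ prefers to $f$ would also be preferred by $v$. Hence $v'$ is assigned to $f$, and the assignment defines a plan of cost at most $B$. ∎

## 3 Path networks

On a path the regions are intervals, so they can be listed.

**Theorem 1.** *On paths with integer weights, the $p$-Up-MCLP can be solved in $O(n^3+pn^2W)$ time. For uniform weights this is $O(pn^3)$.*

**Proof.** Number the nodes along the path. Let $B(f,i)$ be the least cost of bringing $i$ within distance $R$ of $f$. As in Baldomero-Naranjo et al. (2024), it is obtained by reducing the edges between them in order of unit cost. After one sort, all these values take $O(n^3)$ time. So do all interval costs
$$B_{ij}=\min_{i\le f\le j}\big(B(f,i)+B(f,j)\big).$$

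Let $H(j,q,k)$ be the least cost of a plan on the first $j$ nodes with $q$ regions and weight $k$. For $j=0$ the only finite value is $H(0,0,0)=0$. For $j\ge1$,
$$
H(j,q,k)=\min\Big\{H(j-1,q,k),\ \min_{i\le j}\big[B_{ij}+H(i-1,\,q-1,\,k-w_i-\dots-w_j)\big]\Big\}.
$$
There are $O(npW)$ entries, and each takes $O(n)$ time. Lemma 1 completes the proof. ∎

## 4 Tree networks

Root the tree arbitrarily and let $T_v$ be the subtree at $v$. Let $H_v(q,k)$ be the least cost of a plan in $T_v$ with $q$ regions and weight $k$. We compute these tables from the leaves upwards. By Lemma 1, the table at the root solves the problem.

Plans in which $v$ belongs to no region are handled by the $(\min,+)$-convolution of the tables of its children. Otherwise $v$ belongs to a region $S$ with some centre $f\in T_v$. Re-root $T_v$ at $f$, and call $y$ a *cut node* if $y\notin S$ and $y^-\in S$. A cut node is not on the $f$–$v$ path, so the subtree below it is still $T_y$. It therefore suffices to compute, for all $v,f,q,k$,

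$$
\min\Big\{\operatorname{cost}(S,f)+\sum_{y\text{ cut}}H_y(q_y,k_y)\ :\ f,v\in S,\ \ 1+\sum_{y\text{ cut}} q_y=q,\ \ w(S)+\sum_{y\text{ cut}} k_y=k\Big\}. \tag{2}
$$

### 4.1 Few distinct costs or bounds

**Theorem 2.** *Let the weights be integers, and let $\kappa\ge1$. Suppose that every path of the tree has at most $\kappa$ distinct costs or at most $\kappa$ distinct bounds. Then the $p$-Up-MCLP can be solved in $n^{O(\kappa)}W^{O(1)}$ time.*

**Proof.** Consider a feasible instance of (1). Among its optimal solutions take a vertex that maximises $\sum_y x_y$, and write $\delta_{e(y)}=x_y-x_{y^-}$. Call $e$ *extreme* if $\delta_e\in\{0,u_e\}$.

Each $y\in S$ is joined by a path $P$ of extreme edges to a node $y'$ with $y'=f$ or $x_{y'}=t_{y'}$. Otherwise $x$ could be shifted in both directions on the component of $y$ formed by the extreme edges. The difference $x_y-x_{y'}$ is a signed sum of the reductions on $P$.

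If $P$ has at most $\kappa$ distinct bounds, this sum has at most $(2n+1)^\kappa$ possible values.

Suppose instead that $P$ has at most $\kappa$ distinct costs. If $e$ lies between $f$ and $e'$ and $c_e=c_{e'}$, we cannot have both $\delta_e<u_e$ and $\delta_{e'}>0$. Indeed, moving some reduction from $e'$ to $e$ would preserve feasibility and cost, and increase $\sum_y x_y$. Thus, on each of the two descending parts of $P$, the edges of a given cost are fully reduced up to some point and unreduced afterwards. This leaves at most $n^{2\kappa}$ values.

Hence $x_y$ belongs to a list of $n^{O(\kappa)}$ numbers that can be generated from $f$ and $y$ alone. We solve (2) by dynamic programming over these lists. For each node $y$ and each listed value $x_y\ge t_y$, we keep a table indexed by $(q,k)$. A child $z$ contributes in one of two ways:

- its table for a listed $x_z\in[x_y,x_y+u_{e(z)}]$, plus the cost $c_{e(z)}(x_z-x_y)$;
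- the table $H_z$, provided that $z$ is not on the $f$–$v$ path.

We take the entrywise minimum for each child, convolve over the children, and add $w_y$ to the weight. The table for $x_f=0$ gives (2), once $S$ itself is counted as a region. ∎

### 4.2 A lower bound

ETH states that there is a constant $\eta>0$ such that 3-SAT with $\nu$ variables cannot be solved in $O(2^{\eta\nu})$ time. By the sparsification lemma (Impagliazzo et al., 2001) and the textbook reduction, it implies the same statement for SUBSET SUM with $\nu$ positive integers of $O(\nu)$ bits; see also Jansen et al. (2016). Splitting an instance into groups, as we do next, is a standard device (Pătraşcu and Williams, 2010).

**Theorem 3.** *Assume ETH. The decision version of the 1-Up-MCLP on trees with uniform weights and integer data cannot be solved in $L^{o(\log L)}$ time. Nor can it be solved in $\phi(\kappa)L^{o(\kappa)}$ time for any function $\phi$, where $\kappa$ is the number of distinct costs.*

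**Proof.** Split the numbers of a SUBSET SUM instance into $h$ groups of size at most $\lceil\nu/h\rceil$. Let $A_j$ consist of the numbers $2(\sigma+1)$, where $\sigma$ is a subset sum of group $j$. If $\tau_0$ is the target, put $\tau=2(\tau_0+h)$. We must decide whether there are $a_j\in A_j$ with $\sum_ja_j=\tau$. Put
$$
U=\sum_j\max A_j,\quad m=\sum_j|A_j|,\quad \omega_j=2^h+2^{j-1},\quad \Omega=\sum_j\omega_j,\quad M=U(\Omega+2).
$$
We may assume that $\tau\le U$. Set $R=U+m+2$ and $B=2M\Omega+\tau$.

*Construction.* All nodes have weight 1. Unless stated otherwise, an edge has bound 0 and cost 2.

- A path starts at a node $v_0$ and visits nodes $s_{j,a}$, for $1\le j\le h$ and $a\in A_j$, in lexicographic order. Let $a'$ be the predecessor of $a$ in $A_j\cup\{0\}$. The edge entering $s_{j,a}$ has bound $a-a'$, length $a-a'+1$ and cost $2(h-j+1)$. The edges with first index $j$ form *block* $j$. The path has length $R-2$.
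- A *terminal* is joined to the end of the path by an edge of length $\tau+2$.
- Put $\theta_{j,a}=M\omega_j+a/2$. A *head* is joined to $s_{j,a}$ by an edge with bound $\theta_{j,a}$ and length $R-1-d(v_0,s_{j,a})+\theta_{j,a}$. It carries $\omega_j-1$ leaves at distance 1. The head and its leaves form the *bunch* $(j,a)$.
- If $n_0$ nodes have been created so far, then $n_0+2$ *guards* are joined to $v_0$ by edges of length $R$.

The threshold is $(n_0+2)+(m+1)+1+\Omega$. A facility at $v_0$ always covers the guards and the path. It covers the terminal exactly when the path is reduced by at least $\tau$. It covers all of bunch $(j,a)$ exactly when the route to its head is reduced by at least $\theta_{j,a}$.

*From a sum to a solution.* Let $\sum_j a_j=\tau$, and place the facility at $v_0$. In block $j$, reduce the edges up to $s_{j,a_j}$ fully, which is a reduction of $a_j$ in total. Reduce the edge to the head of $(j,a_j)$ by $\theta_{j,a_j}-(a_1+\dots+a_j)\ge0$. The threshold is reached, at cost
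$$
\sum_j2(h-j+1)a_j+\sum_j\Big(2M\omega_j+a_j-2\sum_{i\le j}a_i\Big)=2M\Omega+\tau=B.
$$

*From a solution to a sum.* A facility other than $v_0$ covers at most one guard, and so misses the threshold. Hence the facility is $v_0$.

Let $n_j$ be the number of covered heads in block $j$. The path can be reduced by at most $U$. So the edge to each such head is reduced by at least $M\omega_j-U\ge(M-U)\omega_j$. Since
$$2(M-U)(\Omega+1)=2M\Omega+2U>B,$$
we have $\sum_j n_j\omega_j\le\Omega$. The threshold forces equality. It also forces the terminal, and all leaves of covered heads, to be covered.

With $r=\sum_j n_j$, the equality reads
$$\sum_j n_j2^{j-1}=(h-r)2^h+(2^h-1).$$
Thus $r\le h$, and the right side has at least $h$ binary ones. A sum of $r$ powers of two has at most $r$ binary ones, with equality only if the powers are distinct. Therefore $n_j=1$ for all $j$.

Let $(j,a_j)$ be the covered bunches, and let $D_j$ be the total reduction in block $j$. The reduction between $v_0$ and $s_{j,a_j}$ is at most $\sum_{i<j}D_i+\min\{D_j,a_j\}$. Hence
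$$
\begin{aligned}
B&\ge\sum_j2(h-j+1)D_j+\sum_j\Big(2M\omega_j+a_j-2\sum_{i<j}D_i-2\min\{D_j,a_j\}\Big)\\
&=2M\Omega+\sum_jD_j+\sum_j|D_j-a_j|.
\end{aligned}
$$
The terminal gives $\sum_j D_j\ge\tau$. It follows that $D_j=a_j$ for all $j$, and that $\sum_j a_j=\tau$.

*Size.* The instance has length $2^{O(h+\nu/h)}\nu^{O(1)}$ and is built within the same time bound. It has $h$ distinct costs. Taking $h=\lceil\sqrt\nu\rceil$ proves the first claim. Taking $h$ to be a sufficiently large constant proves the second. ∎

## 5 A quasi-polynomial algorithm on tree networks

### 5.1 A labelling problem

We solve (2) through the following problem on a rooted tree.

- Each edge $(v,v')$ has integer lower and upper bounds on $x_{v'}-x_v$.
- Each node $v$ has an integer coefficient $\gamma_v$ and a list of *states*. These are pairwise disjoint, bounded, closed intervals with integer ends.
- Each state has an integer price and a non-negative integer weight.

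A *type* is a choice of one state at every node. Its weight $\omega$ is the sum of the weights of these states. A *labelling* is a real vector $x$ that respects the edge bounds and has each $x_v$ in a state of $v$. It thus has a type and a weight. Its cost is $\sum_v\gamma_vx_v$ plus the prices of its states.

The *labelling problem* is to find a cheapest labelling of each weight. An instance has *size* at most $N$ if it has at most $N$ states in total, all types have weight at most $N$, and all numbers have at most $N$ bits.

**Lemma 2.** *Given the tables $H_y$, problem (2) for fixed $v$ and $f$ reduces to a labelling problem of size $(L+W)^{O(1)}$, in time $(L+W)^{O(1)}$.*

**Proof.** Root $T_v$ at $f$. Put $U=\sum_e\ell_e$, $J=(n+1)(W+1)$ and $M=n(U+J)$.

Each node $y\ne f$ has a *live* state $[\max\{0,t_y\},U]$, of weight $w_y$ and price 0. The live state of $f$ is $\{0\}$, of weight $w_f$ and price 0. A node $y$ off the $f$–$v$ path also has the following states.

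- For the $i$-th finite entry $H_y(q,k)$, where $1\le i\le J$, it has the *cut* state $\{-2M+\operatorname{depth}(y)(U+J)+i\}$. This state has price $H_y(q,k)$ and weight $k+(W+1)q$.
- It has a *dead* state $\{-4M\}$, of price and weight 0.

Subdivide $e(y)$ by a node $\hat y$ whose only state is $[-4M,2U]$, of price and weight 0. Require
$$0\le x_{\hat y}-x_{y^-}\le u_{e(y)},\qquad -3M\le x_y-x_{\hat y}\le0.$$
The linear part of the cost is $\sum_{y\ne f}c_{e(y)}(x_{\hat y}-x_{y^-})$.

All cut states lie in $(-2M,-M-U]$, and those of a child exceed those of its parent by more than $U$. So the children of a live node are live or cut, and the children of a cut or dead node are dead. The live nodes therefore form a subtree $S$ that contains $f$ and $v$.

Reduce each edge $e(y)$ by $x_{\hat y}-x_{y^-}$. The route from $f$ to a live node $y$ is then reduced by at least $x_y\ge t_y$. So every labelling gives a choice in (2) of no greater cost.

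Conversely, a choice in (2) gives a labelling of equal cost. On $S$, use an optimal solution of (1) and put $x_{\hat y}=x_y$. Outside $S$, use the corresponding cut and dead states and put $x_{\hat y}=x_{y^-}$.

In both directions the labelling has weight $k+(W+1)(q-1)$. Since $k\le W$, this number determines $(q,k)$. ∎

We break ties between types as follows. Multiply all coefficients and prices by $2^{N+1}$, and add $2^i$ to the price of the $i$-th state. Every feasible type has an integer optimum, so an optimum for the new costs is also optimal for the old ones. After replacing $N$ by a polynomial in $N$, we may assume that $N\ge4$ and that the following hold on every subtree.

**A1.** Integer labellings of different types have different costs.

**A2.** The costs of any two labellings differ by at most $2^N$.

An integer labelling is *efficient* if it is cheapest among the integer labellings with the same root value and the same weight. Its type is then also called efficient. The root can take exponentially many values, but we shall show that there are only quasi-polynomially many efficient types.

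### 5.2 Clusters

A *boundary node* of a subtree is one of its nodes that is the root or is incident to an edge outside the subtree. A *cluster* is a subtree with at least one edge and at most two boundary nodes. We use three known facts.

**F1** (Alstrup et al., 2005, Theorem 1). A rooted tree with at least one edge and at most $N$ nodes has a binary hierarchy of clusters of height $O(\log N)$. Its top is the whole tree and its leaves are the edges. Every non-leaf cluster is the edge-disjoint union of its two children.

**F2** (Sauer, 1972). Consider a family of subsets of an $N$-element set. If no three elements are met in all eight possible ways, the family has at most $1+N+\binom N2\le N^2$ members.

**F3** (the standard bound for hyperplane arrangements). Any $h$ affine functions on $\mathbb R^b$ have at most $(2h+1)^b$ sign vectors. The points with a given sign vector form a convex set, called a *face*.

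The *spine* $s_1,\dots,s_r$ of a cluster $C$ is the path between its boundary nodes. If there is only one boundary node, then $r=1$. The *position* of a node of $C$ is the index of its nearest spine node.

For a type $A$ on $C$, let $F_A(z)$ be the least cost of a labelling of $C$ with type $A$ and boundary values $z$. Here $z$ has one or two coordinates.

**Lemma 3.** *There are $N^{O(1)}$ affine functions of $z$ such that, on each of their faces, $F_A$ is affine or identically $+\infty$.*

**Proof.** Fourier–Motzkin elimination preserves the form of the constraints. So the domain of $F_A$ is given by bounds on the coordinates of $z$ and on their difference.

For $z$ in the domain, let $x(z)$ be the lexicographically smallest optimal solution. Take two points $z,z'$ of the domain, and put $\Delta=x(z)-x(z')$.

We claim that, for $\theta\ge0$, every component $Y$ of $\{v:\Delta_v>\theta\}$ contains a boundary node. Suppose not. On $Y$, lower $x(z)$ and raise $x(z')$ by the same small amount. At each node of $Y$ the two values move towards each other. So do the two differences on each edge that leaves $Y$. Both vectors therefore remain feasible. Their total cost is unchanged, so both remain optimal. This contradicts the choice of $x(z)$. The same claim holds for $-\Delta$.

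The claim has three consequences.

(a) If $v$ is off the spine and $v'$ is its neighbour towards the spine, then $\Delta_v$ lies between $0$ and $\Delta_{v'}$. Hence each of $\Delta_v$ and $\Delta_{v'}-\Delta_v$ is zero or has the sign of $\Delta$ at the nearest spine node.

(b) No three spine nodes, taken in order, have strictly alternating signs of $\Delta$.

(c) No three spine edges, taken in order, have strictly alternating signs of the increment of $\Delta$. By symmetry, suppose that the signs are $+,-,+$. The maximum of $\Delta$ between the first two edges exceeds its minimum between the last two. So this maximum is positive or this minimum is negative. Taking $\theta$ just below its absolute value contradicts the claim.

Now split the at most $4N$ inequalities of the linear program into four groups, according to their slack at $x(z)$ minus their slack at $x(z')$. For the first group, this difference is zero or has the sign of $\Delta$ at the nearest spine node. For the second, it is zero or has the opposite sign. By (a), these two groups can be chosen independently of $z,z'$ so as to contain all inequalities except those on spine edges. The lower bounds and the upper bounds on spine edges form the other two groups.

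Take three inequalities of one group, in spine order. By (b) and (c), the patterns (tight, slack, tight) and (slack, tight, slack) cannot both occur. By F2, the solutions $x(z)$ have $O(N^8)$ different sets of tight inequalities.

By complementary slackness, all $z$ with the same tight set share an optimal dual solution. Thus, on its domain, $F_A$ is the maximum of $O(N^8)$ affine functions. Take their pairwise differences, together with the functions that define the domain. ∎

### 5.3 Multipliers with few parameters

Let $C_1,\dots,C_m$ be clusters that partition the edges, and let $x$ be efficient. For an integer $d$ with $0<|d|\le N$, consider the integer labellings of weight $\omega(x)+d$ that differ from $x$ only at non-boundary nodes of $C_j$. Let $g^x_j(d)$ be their least cost, minus the cost of $x$.

A Lagrange multiplier for the weight constraint would bound $g^x_j(d)$ from below by a linear function of $d$. Such a multiplier need not exist. The next lemma gives a substitute that is odd in $d$ and depends on only $O(\log N)$ real parameters. Put
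$$\Psi=\log^3N\,\log\log N.$$

**Lemma 4.** *Let $\mathcal X$ be a family of efficient labellings. There are vectors $\beta(x)\in\mathbb R^b$ for $x\in\mathcal X$, with $b=O(\log N)$, and a partition of $\mathcal X$ into $2^{O(\Psi)}$ classes with the following property. Each class has $O(\Psi/\log N)$ exceptional clusters. For every other cluster $C_j$, the class has affine functions $\lambda_{j,d}$ on $\mathbb R^b$, for $|d|\le N$, such that $\lambda_{j,-d}=-\lambda_{j,d}$ and*
$$g^x_j(d)>\lambda_{j,d}(\beta(x))\qquad\text{for all }x\text{ in the class and all }d\ne0.$$

**Proof.** Let $b$ be the largest integer with $2^b\le bN+1$. Let $K$ be the least positive integer with $2^K>(KN+1)(2K+1)^b$. Then $b=O(\log N)$ and $K=O(\log N\log\log N)$.

In Steps 1 and 2 we fix $x$ and omit it from the notation. A *move* is a pair $(j,d)$ with $g_j(d)<\infty$. It has *shift* $d$ and cost $g_j(d)$. Moves in distinct clusters can be carried out together. Doing so preserves the root value and changes the type. Hence efficiency and A1 give:

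> $(\ast)$ A nonempty set of moves in distinct clusters with total shift zero has positive total cost.

Such a set is called a *circuit* if it has at most $K$ moves.

*Step 1: the parameters.* For $i=1,2,\dots$, consider the circuits in undeleted clusters that contain a move whose shift is not a $\{0,\pm1\}$-combination of $d_1,\dots,d_{i-1}$. If there is none, stop. Otherwise choose a cheapest one, $Z_i$, and let $\Gamma_i$ be its cost. Mark one such move in $Z_i$, and let $d_i$ be its shift and $\beta_i$ its cost. Delete all clusters used by $Z_i$.

The $d_i$ have pairwise distinct subset sums, so there are at most $b$ rounds. The set $D(x)$ of deleted clusters thus has at most $bK$ members. Let $\beta=\beta(x)$ be the vector of the $\beta_i$, padded with zeros.

*Step 2: rounding the costs of the moves.* Let $(j,d)$ lie in some circuit that avoids $D(x)$. Let $Z$ be a cheapest such circuit, and let $\Gamma$ be its cost. Then $1\le\Gamma\le K2^N$.

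Consider the first round with $\Gamma_i>\Gamma$, or the stopping round if there is none. The circuit $Z$ was available in that round and was not chosen. Hence $d=\sum_i\varepsilon_id_i$ for some $\varepsilon\in\{0,\pm1\}^b$ that is supported on rounds with $\Gamma_i\le\Gamma$.

The marked move of $Z_i$ gives shift $d_i$ at cost $\beta_i$. The other moves of $Z_i$ together give shift $-d_i$ at cost $\Gamma_i-\beta_i$. So moves in deleted clusters can produce

- shift $-d$ at cost at most $-\varepsilon\cdot\beta+b\Gamma$, or
- shift $d$ at cost at most $\varepsilon\cdot\beta+b\Gamma$.

Combine the first with $(j,d)$, and the second with $Z\setminus\{(j,d)\}$. Applying $(\ast)$ to both sets gives
$$|g_j(d)-\varepsilon\cdot\beta|\le(b+1)\Gamma.$$

Let $\mathcal F$ be the set of affine functions $\varphi(\beta)=\varepsilon\cdot\beta+a2^e$, where $\varepsilon\in\{0,\pm1\}^b$ and $a,e$ are integers with
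$$|a|\le4K(b+1)+1,\qquad -\log_2(4K)\le e\le N+1.$$
This set does not depend on $x$, and it has $N^{O(1)}$ members.

For the move above, choose $e$ with $\Gamma/(4K)<2^e\le\Gamma/(2K)$. Rounding down on the grid $\varepsilon\cdot\beta+2^e\mathbb Z$ gives a number $\hat g_j(d)=\varphi(\beta)$, with $\varphi\in\mathcal F$, such that
$$g_j(d)-\Gamma/(2K)\le\hat g_j(d)<g_j(d).$$
For all other moves outside $D(x)$, put $\hat g_j(d)=-2^{N+1}$. This constant belongs to $\mathcal F$, and it is smaller than $g_j(d)$ by A2. If $(j,d)$ is not a move, put $\hat g_j(d)=+\infty$.

In a circuit that avoids $D(x)$, rounding lowers each move by at most $1/(2K)$ times the cost of that circuit. Therefore
$$\sum_{(j,d)\in Z}\hat g_j(d)>0\qquad\text{for every circuit }Z\text{ that avoids }D(x). \tag{3}$$

*Step 3: queries.* Partition $\mathcal X$ according to $D(x)$. This gives $2^{O(\Psi)}$ parts. Fix a part $\mathcal Y$, with deleted set $D$.

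A *query* on a cluster $C_j\notin D$ is a triple $(j,d,\varphi)$ with $1\le d\le N$ and $\varphi\in\mathcal F$. There are $Q=N^{O(1)}$ queries. A labelling $x$ *answers*
$$+\ \text{ if }\ \hat g^x_j(d)\le\varphi(\beta(x)),\qquad\qquad -\ \text{ if }\ \hat g^x_j(-d)\le-\varphi(\beta(x)).$$
It may give both answers or neither. A set of queries on distinct clusters is *shattered* by $\mathcal V\subseteq\mathcal Y$ if, for every assignment of signs to these queries, some member of $\mathcal V$ gives all the assigned answers.

No set of $K$ queries is shattered. To see this, take $K$ queries $(j_i,d_i,\varphi_i)$ on distinct clusters, and write $\varphi_i(\beta)=\varepsilon^i\cdot\beta+\alpha_i$. By the choice of $K$, two different index sets have the same sum of the vectors $(d_i,\varepsilon^i)$. Removing their intersection leaves disjoint sets $P$ and $P'$, not both empty, with equal sums.

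Suppose that $x$ answers $+$ on $P$ and $-$ on $P'$. Then the pairs $(j_i,d_i)$ for $i\in P$ and $(j_i,-d_i)$ for $i\in P'$ form a circuit of $x$. Apply (3). The terms in $\beta(x)$ cancel, and we obtain
$$\sum_{i\in P}\alpha_i>\sum_{i\in P'}\alpha_i.$$
A labelling with the opposite answers would give the opposite inequality. So the set is not shattered.

*Step 4: halving.* This step adapts the argument of Alon et al. (2021). Let $\Phi(\mathcal V,j)$ be the number of sets shattered by $\mathcal V$ that use only clusters of index at least $j$. It is non-increasing in $j$. If $\mathcal V$ is nonempty, it shatters the empty set, and so $1\le\Phi(\mathcal V,j)\le(Q+1)^K$.

For a query on $C_j$, let $\mathcal V^+$ and $\mathcal V^-$ consist of the members of $\mathcal V$ that give the respective answer. A set on later clusters that is shattered by both remains shattered by $\mathcal V$ when the query is added. Hence
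$$\Phi(\mathcal V^+,j+1)+\Phi(\mathcal V^-,j+1)\le\Phi(\mathcal V,j).$$
Call the answer with the smaller term *rare*. In case of a tie, let $+$ be rare.

Given $x\in\mathcal Y$, start with $\mathcal V=\mathcal Y$ and process the clusters outside $D$ in order. If $x$ gives the rare answer to some query on the current cluster, record one such query and replace $\mathcal V$ by its members that give that answer. In either case, pass to the next cluster.

The labelling $x$ always stays in $\mathcal V$, and each record at least halves $\Phi$. So at most $K\log_2(Q+1)$ queries are recorded. The list of recorded queries determines every intermediate family $\mathcal V$, and hence all rare answers.

Partition $\mathcal Y$ according to this list and to the signs of $\varphi(\beta(x))-\varphi'(\beta(x))$ for all $\varphi,\varphi'\in\mathcal F$. By F3, the number of classes is $2^{O(K\log^2N)}N^{O(b)}=2^{O(\Psi)}$. The exceptional clusters of a class are those in $D$ and those with a recorded query. There are $O(K\log N)=O(\Psi/\log N)$ of them.

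Let $C_j$ be any other cluster, and let $d>0$. No member of the class gives a rare answer on $C_j$. Consider the constant function $2^{N+1}$ and all $\varphi$ for which the rare answer to $(j,d,\varphi)$ is $-$. Let $\lambda_{j,d}$ be one of these functions with the least value at $\beta(x)$. One choice serves the whole class. We check the two required inequalities.

First, $x$ does not answer $-$ to any of these queries. Together with A2, this gives $g^x_j(-d)>-\lambda_{j,d}(\beta(x))$.

Second, suppose that $g^x_j(d)$ is finite. Then $\hat g^x_j(d)=\varphi(\beta(x))$ for some $\varphi\in\mathcal F$. Since $x$ answers $+$ to $(j,d,\varphi)$, the rare answer to this query is $-$. So $\lambda_{j,d}(\beta(x))\le\hat g^x_j(d)<g^x_j(d)$.

It remains to put $\lambda_{j,-d}=-\lambda_{j,d}$ and $\lambda_{j,0}=0$. ∎

### 5.4 The number of efficient types

The multipliers allow us to undo the squaring of the number of types that occurs when two clusters are merged.

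**Lemma 5.** *Suppose that a family $\mathcal X$ of efficient labellings has at most $N^4$ types on each $C_j$. Then it can be partitioned into $2^{O(\Psi)}$ classes, each of which has at most $N^2$ types on each $C_j$.*

**Proof.** Apply Lemma 4, and split each class according to the types on its exceptional clusters. There are still $2^{O(\Psi)}$ classes. Fix one of them and a non-exceptional cluster $C_j$.

Let $x$ in the class have type $A$ and boundary values $z$ on $C_j$. By efficiency, its cost on $C_j$ is $F_A(z)$. For $\beta=\beta(x)$ and every type $A'\ne A$ on $C_j$, we have
$$F_{A'}(z)-F_A(z)>\lambda_{j,\,\omega(A')-\omega(A)}(\beta). \tag{4}$$
If the two weights differ, this follows from Lemma 4. If they are equal, it follows from efficiency and A1.

Let $\mathcal T$ be the set of types of the class on $C_j$. Order the states of each node from left to right. For $i\le i'$, let $V_{ii'}$ be the set of nodes of $C_j$ with position in $[i,i']$. A *hybrid* is obtained from two types $A,A^*\in\mathcal T$ by using $A$ outside some $V_{ii'}$, and their nodewise minimum or their nodewise maximum inside it. There are $N^{O(1)}$ hybrids, and they include all of $\mathcal T$.

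Apply Lemma 3 to all hybrids and take all the resulting functions together. By F3 they have $N^{O(1)}$ faces. For $A\in\mathcal T$ and a face $Z$ on which $F_A$ is finite, define
$$P(A,Z)=\{\beta:\ \text{some }z\in Z\text{ satisfies (4) for all hybrids }A'\ne A\}.$$
This set is the projection of a convex set, so it is convex.

Say that $A$ and $A^*$ *alternate* if, possibly after exchanging them, there are nodes $v_1,v_2,v_3$ of non-decreasing positions such that $A<A^*$ at $v_1$ and $v_3$, while $A>A^*$ at $v_2$. We claim that $P(A,Z)$ and $P(A^*,Z^*)$ are then disjoint, for all faces $Z$ and $Z^*$.

Suppose that they share a point $\beta$, with witnesses $z$ and $z^*$. Let $y$ and $y^*$ be labellings of $C_j$ that attain $F_A(z)$ and $F_{A^*}(z^*)$. We first show that
$$y\le y^*\text{ at }s_i\text{ and }s_{i'}\quad\Longrightarrow\quad A\le A^*\text{ on }V_{ii'}. \tag{5}$$

On $V_{ii'}$, replace $y$ by $\min\{y,y^*\}$ and $y^*$ by $\max\{y,y^*\}$. Minima and maxima preserve bounds on differences, and the values at $s_i$ and $s_{i'}$ do not change. So we obtain two labellings with the same boundary values as before. Their total cost and total weight are also unchanged.

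Their types are hybrids. If the conclusion of (5) fails, these types differ from $A$ and from $A^*$, respectively. Add the two corresponding inequalities (4). The left sides sum to at most zero. The right sides cancel, because $\lambda_{j,-d}=-\lambda_{j,d}$. This contradiction proves (5). The same holds with the two labellings exchanged.

Use the exchanged form of (5) with $i=i'$ equal to the position of $v_1$. It shows that $y<y^*$ at that spine node. The same is true for $v_3$. Now (5) gives $A\le A^*$ at $v_2$, a contradiction. The claim follows.

Group the finitely many points $\beta(x)$ of the class according to the pair $(A,Z)$ of $x$ on $C_j$. Two groups with alternating types have disjoint convex hulls, so a hyperplane separates them strictly. Collect such hyperplanes for all these pairs of groups and all non-exceptional clusters. There are $N^{O(1)}$ hyperplanes. By F3 they split the class into $N^{O(b)}=2^{O(\Psi)}$ subclasses. Within a subclass, no two types on a cluster alternate.

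Finally, identify a type $A$ with the set of pairs $(v,\sigma)$ in which $\sigma$ is a state of $v$ and $\sigma\le A_v$. The ground set has at most $N$ elements. On three elements ordered by position, the patterns $010$ and $101$ would come from alternating types. So F2 bounds the number of types by $N^2$. ∎

**Theorem 4.** *A labelling instance of size at most $N$ that satisfies A1 and A2 has $2^{O(\log^4N\,\log\log N)}$ efficient types.*

**Proof.** The claim is trivial for a single node. Otherwise take the hierarchy of F1. For each depth, the clusters at that depth and the leaves above it partition the edges. The deepest partition consists of single edges, and each edge has at most $N^2$ types.

Start with the family of all efficient labellings and move up one level at a time. A class with at most $N^2$ types per cluster on one level has at most $N^4$ types per cluster on the next. Lemma 5 restores the bound $N^2$ and multiplies the number of classes by $2^{O(\Psi)}$. At the top there are $2^{O(\Psi\log N)}$ classes, each with at most $N^2$ types on the whole tree. ∎

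### 5.5 The algorithm

The clusters and multipliers are needed only in the analysis. The algorithm merges lists of types and discards those that are not efficient. For a type $A$ on a rooted subtree, let $G_A(\rho)$ be the least cost of a labelling with type $A$ and root value $\rho$.

> **Algorithm 1: the labelling problem.**
>
> Process the nodes from the leaves to the root. At node $v$:
>
> 1. Let $\mathcal L_v$ be the list of states of $v$.
> 2. For each child $v'$ in turn:
>    - Replace $\mathcal L_v$ by the list of all combined types in $\mathcal L_v\times\mathcal L_{v'}$.
>    - Keep a type $A$ exactly when, for some integer $\rho$, the value $G_A(\rho)$ is finite and is least among the listed types of weight $\omega(A)$.
>
> For each weight, return a labelling that minimises $G_A(\rho)$ over $\rho$ and the types $A$ of that weight in the root list.

**Theorem 5.** *On trees with integer weights, the $p$-Up-MCLP can be solved exactly in time*
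$$2^{O(\log^4(L+W)\,\log\log(L+W))}.$$
*For uniform weights this is $L^{O(\log^3L\,\log\log L)}$.*

**Proof.** Consider a merge in Algorithm 1. An efficient labelling of the merged subtree restricts to efficient labellings of both parts. Otherwise one part could be replaced by a cheaper labelling with the same root value and weight. By induction, the product contains all efficient types, and the test keeps exactly these. Theorem 4 applies to each subtree, so all lists have length $2^{O(\Psi\log N)}$.

Each $G_A$ is convex and piecewise linear on an interval, with $O(N)$ integer breakpoints. It is computed in polynomial time from the leaves upwards. Passing an edge takes a minimum over a sliding interval, which shifts the breakpoints and adds at most one. At a node, the functions of the children and the node's own cost are added and restricted to the chosen state.

Call a point *critical* if it is an end of a domain, a breakpoint, or an isolated intersection of two of the listed functions. Between consecutive critical points, the order of these functions is constant. So the test need only try the integers within distance one of a critical point. It takes time polynomial in $N$ and the length of the list.

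The labelling problem is therefore solved in time $2^{O(\Psi\log N)}$. By Lemma 2, at most $n^2$ such problems, each of size $(L+W)^{O(1)}$, give all tables $H_v$. Lemma 1 and backtracking then give optimal facilities and reductions. ∎

**Corollary 1.** *Under ETH, the Up-MCLP on trees with uniform weights is neither solvable in polynomial time nor NP-hard. This holds both for $p=1$ and when $p$ is part of the input.*

**Proof.** Theorem 3 excludes polynomial time. If the problem were NP-hard, Theorem 5 would solve 3-SAT in quasi-polynomial time, which contradicts ETH. ∎

The rounding of Ibarra and Kim (1975) extends the algorithms to arbitrary weights.

**Corollary 2.** *For arbitrary rational weights and $0<\epsilon<1$, a feasible solution of the $p$-Up-MCLP with at least $1-\epsilon$ times the optimal value can be found*

- *in time polynomial in $L/\epsilon$ on paths, on stars, and on trees with uniform costs or uniform bounds;*
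- *in time $2^{O(\log^4(L/\epsilon)\,\log\log(L/\epsilon))}$ on all trees.*

**Proof.** Let $w_{\max}>0$ be the largest weight. It is a lower bound on the optimum. Replace each $w_v$ by $\lfloor nw_v/(\epsilon w_{\max})\rfloor$. The new weights sum to at most $n^2/\epsilon$. An optimal solution for them loses at most $\epsilon w_{\max}$ in the original objective. Now apply Theorem 1, 2 or 5. For stars, Theorem 2 applies with $\kappa=2$. ∎

## 6 Concluding remarks

With uniform weights, the $p$-Up-MCLP is polynomial on paths and quasi-polynomial on trees. Under ETH, the tree problem is not polynomial.

Together with the hardness result of Baldomero-Naranjo et al. (2024) for stars, this classifies all combinations of the three uniformity assumptions on trees. Assuming ETH, a combination gives a polynomial problem exactly when it includes uniform weights and at least one of uniform costs and uniform bounds. The two NP-hard cases of that paper, weighted stars and weighted paths, have fully polynomial approximation schemes.

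Our bounds for general trees do not match. The exponent of $L$ is $O(\log^3L\,\log\log L)$ in Theorem 5, while Theorem 3 only excludes $o(\log L)$. Its correct order remains open.
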